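# A Short Proof of Vogel's Stability Theorem for Stochastic Programs

Claude

*Autonomous unpublished manuscript*

**Summary:** We consider a stochastic program with a compact feasible set and a continuous integrand, approximated by means of an i.i.d. sample and a random feasible set. Suppose that local moment conditions of order $s>1$ hold, and that the feasible sets converge in probability, in the Hausdorff distance, with the rate $o(n^{-s+1})$. A theorem of Vogel states that the approximate solutions then leave an $\varepsilon$-neighbourhood of the true solution set with probability $o(n^{-s+1})$. We give a short proof which includes the derivation of the rate. The rate comes from one identity for random walks with negative drift, together with Markov's inequality. No truncation, symmetrization or exponential estimate is needed, and all $s>1$ are treated alike.

**AMS Subject Classification:** Primary: 90C15; Secondary: 90C31, 60F10

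**Key words:** stochastic programming, stability, sample average approximation, convergence rate, negative drift.

## 1. Introduction

The purpose of this note is to prove the main stability theorem of VOGEL [13, Theorem 1], under its original assumptions, using only elementary integration theory and the ordinary law of large numbers.

The theorem concerns the program

$$(P)\qquad \min_{x\in\Gamma}\ \mathrm E f(x,Z).$$

Here $\Gamma\subset R^p$ is nonempty and compact, and $Z$ is an $R^m$-valued random variable on $[\Omega,\mathfrak A,\mathrm P]$. The real function $f(x,z)$ is continuous in $x\in R^p$; in $z$ it is Borel measurable and integrable for the distribution of $Z$. As in [13], numbers $\kappa>0$ and $s>1$ are given such that

$$\mathrm E|f(x,Z)|^s<\infty\qquad\text{for all }x\in\Gamma+\kappa B,$$

where $B$ is the closed Euclidean unit ball.

Given independent copies $Z_1,Z_2,\dots$ of $Z$ and closed-valued measurable multifunctions $\Gamma_n$, one replaces $(P)$ by

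$$(P_n)\qquad \min_{x\in\Gamma_n}\ \frac1n\sum_{i=1}^n f(x,Z_i).$$

The sets $\Gamma_n$ may depend on the sample in any way. We write $X_0$ and $X_n$ for the solution sets of $(P)$ and $(P_n)$. The letter $d$ stands both for the distance from a point to a set and for the Hausdorff distance, with $d(\emptyset,\Gamma)=\infty$. Further, $B(x,r)$ is the open ball with centre $x$ and radius $r$, and $t_+^q:=(\max\{t,0\})^q$. The event to be estimated is

$$A_n(\varepsilon):=\{\omega\mid X_n(\omega)=\emptyset\ \text{ or }\ d(x,X_0)\ge\varepsilon\text{ for some }x\in X_n(\omega)\}.$$

Its measurability plays no part, since our bounds also hold for its outer probability.

VOGEL [13], using ideas of MICHEL and PFANZAGL [7] and ČIBISOV [3], introduces a third program, distinguishes three events, and constructs finite covers both near $X_0$ and away from it. The rate is then quoted from [3]. What is needed at that point is the classical estimate

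$$\mathrm P\Big\{\Big|\frac1n\sum_{i=1}^n V_i-\mathrm EV_1\Big|\ge\eta\Big\}=o(n^{-s+1})\qquad(\eta>0)\tag{1}$$

for i.i.d. variables with $\mathrm E|V_1|^s<\infty$; see BRILLINGER [2] and BAUM and KATZ [1].

Estimate (1) carries the probabilistic difficulty of the theorem. The proofs known to us that cover all $s>1$ first separate the large summands at a level depending on $n$. They then require a further tool, such as higher moment estimates, an exponential inequality (FUK and NAGAEV [4]), or symmetrization and the Hoffmann-Jørgensen inequality (see PRUSS [11] for the series form of (1)). Markov's inequality for the centred sum does not suffice: for $s\ge2$ and nonconstant $V_1$, its $s$-th absolute moment has at least the order $n^{s/2}$.

We shall therefore not centre the sums. Comparing a non-optimal point with an optimal one produces a random walk $S_n$ with negative drift. For such a walk $\mathrm E(S_n)_+^s=o(n)$, as a few lines show (Lemma 1), and Markov's inequality now gives the full rate. The reduction to random walks needs only one optimal point and one finite cover.

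The covering argument is that of WALD [15], adapted to random constraints. The device of splitting one summand off a power of a sum is familiar from ROSENTHAL's moment inequality for nonnegative variables [12]. Moment bounds derived from negative drift go back to KIEFER and WOLFOWITZ [6]; compare PEMANTLE and ROSENTHAL [10]. Our contribution is the short proof obtained by combining these ideas, which we have not seen elsewhere. We claim no novelty for the statements.

Other work treats the approximation problem in different settings. VOGEL and LACHOUT [14] give conditions for continuous convergence and epi-convergence of random functions. OLIVEIRA and THOMPSON [9] obtain non-asymptotic bounds for Hölder continuous integrands, and NGUYEN, WESTERHOUT and GUO [8] derive rates from uniform bounds on the empirical objective. The asymptotic expansions in [13] and its sufficient conditions for the convergence of $\Gamma_n$ are not discussed here.

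## 2. Integrands with Finite Moments

**Theorem 1** (VOGEL [13]): *In the setting of the introduction, suppose the following.*

(A 1.1) *The set $X_0$ has a neighbourhood $U(X_0)$ with*
$$\mathrm E\Big|\sup_{x\in U(X_0)}f(x,Z)\Big|^s<\infty.$$

(A 1.2) *Each $y\in\Gamma+\kappa B$ has a neighbourhood $U(y)$ with*
$$\mathrm E\Big|\inf_{x\in U(y)}f(x,Z)\Big|^s<\infty.$$

(A 1.3) $\mathrm P\{d(\Gamma_n,\Gamma)\ge\delta\}=o(n^{-s+1})$ *for each $\delta>0$.*

*Then $\mathrm P(A_n(\varepsilon))=o(n^{-s+1})$ for each $\varepsilon>0$.*

The exponent cannot be improved, for the usual reason that a single large observation may move the solution.

**Example 1:** Take $\Gamma_n=\Gamma=[0,1]$ and $f(x,z)=x(1-z)$. Let $\mathrm P\{Z\ge t\}=t^{-s}(\ln t)^{-2}$ for $t\ge t_0$, and put the remaining mass at $0$. For large $t_0$,
$$\mathrm EZ\le \mathrm EZ^s=(\ln t_0)^{-2}+s(\ln t_0)^{-1}<1.$$
Thus the assumptions hold and $X_0=\{0\}$. If $Z_i\ge n$ for some $i\le n$, then $1\in X_n$. Hence, for $n\ge t_0$,
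$$\mathrm P(A_n(1))\ge1-\big(1-n^{-s}(\ln n)^{-2}\big)^n\sim n^{-s+1}(\ln n)^{-2}.$$

The rate in Theorem 1 will come from the following lemma.

**Lemma 1:** *Let $s>1$, and let $W,W_1,W_2,\dots$ be i.i.d. with $\mathrm E|W|^s<\infty$ and $\mathrm EW<0$. Then $S_n:=W_1+\dots+W_n$ satisfies*
$$\mathrm E(S_n)_+^s=o(n).$$

**Proof.** Put $g(t):=\mathrm E\big[W(t+W)_+^{s-1}\big]$. In the identity
$$(S_n)_+^s=\sum_{i=1}^nW_i\,(S_n)_+^{s-1}$$
the summands are identically distributed, and they are integrable by Hölder's inequality. Since $W_n$ is independent of $S_{n-1}$,

$$\frac1n\,\mathrm E(S_n)_+^s=\mathrm E\big[W_n(S_{n-1}+W_n)_+^{s-1}\big]=\mathrm E\,g(S_{n-1}).\tag{2}$$

The variable $D:=|W|(1+|W|)^{s-1}$ is integrable, and
$$|W|(t+W)_+^{s-1}\le T^{s-1}D\qquad\text{whenever }T\ge\max\{t,1\}.$$
Dominated convergence, with $T=1$ and $T=t$ respectively, gives

$$\lim_{t\to-\infty}g(t)=0,\qquad \lim_{t\to+\infty}\frac{g(t)}{t^{s-1}}=\mathrm EW<0.$$

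So for some $T\ge1$ we have $g<0$ on $(T,\infty)$, while $g\le T^{s-1}\mathrm ED$ on $(-\infty,T]$. Hence the positive part $g_+$ is bounded.

By the strong law of large numbers $S_{n-1}\to-\infty$ almost surely. Bounded convergence yields $\mathrm E\,g_+(S_{n-1})\to0$, and the assertion follows from (2). ■

**Proof of Theorem 1.** By (A 1.2) and Fatou's lemma, $\mathrm Ef(\cdot,Z)$ is lower semicontinuous on $\Gamma$, so $X_0\ne\emptyset$. Fix $x_0\in X_0$ and $\varepsilon>0$, and consider the compact set
$$K:=\{y\in\Gamma\mid d(y,X_0)\ge\varepsilon/2\}.$$
For $y\in K$ and $0<r\le1$ define

$$w_{y,r}(z):=r+\sup_{u\in B(x_0,r)}f(u,z)-\inf_{x\in B(y,2r)}f(x,z).$$

This function is measurable, because by continuity both extrema may be taken over rational points. As soon as $B(x_0,r)\subset U(X_0)$ and $B(y,2r)\subset U(y)$, we have

$$f(x_0,z)-f(y,z)\ \le\ w_{y,r}(z)\ \le\ 1+\sup_{u\in U(X_0)}f(u,z)-\inf_{x\in U(y)}f(x,z).$$

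At $z=Z$ both bounds have finite absolute moments of order $s$. As $r\downarrow0$, the function $w_{y,r}$ tends pointwise to the lower bound, whose mean is negative because $y\in\Gamma\setminus X_0$. By dominated convergence we can therefore choose $r=r(y)$ so small that the two inclusions hold and

$$\mathrm E|w_{y,r}(Z)|^s<\infty,\qquad \mathrm E\,w_{y,r}(Z)<0.\tag{3}$$

Cover $K$ by finitely many balls $B(y_j,r_j)$, $j=1,\dots,k$, where $y_j\in K$ and $r_j=r(y_j)$. (If $K$ is empty, take $k=0$.) Put $w_j:=w_{y_j,r_j}$ and $\delta:=\min\{\varepsilon/2,r_1,\dots,r_k\}$. We claim that

$$A_n(\varepsilon)\subset\{d(\Gamma_n,\Gamma)\ge\delta\}\ \cup\ \bigcup_{j=1}^k\Big\{\sum_{i=1}^nw_j(Z_i)\ge n\delta\Big\}.\tag{4}$$

Indeed, suppose that $A_n(\varepsilon)$ occurs and $d(\Gamma_n,\Gamma)<\delta$. Then $\Gamma_n$ is nonempty and compact, so $X_n\neq\emptyset$, and there is an $x\in X_n$ with $d(x,X_0)\ge\varepsilon$. Choose $u\in\Gamma_n$ with $\|u-x_0\|<\delta$ and $y\in\Gamma$ with $\|x-y\|<\delta$. Then $y\in K$, so $y\in B(y_j,r_j)$ for some $j$. It follows that $x\in B(y_j,2r_j)$ and $u\in B(x_0,r_j)$. Since $x$ is optimal and $u$ is feasible for $(P_n)$,

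$$\sum_{i=1}^nw_j(Z_i)\ \ge\ nr_j+\sum_{i=1}^n\big[f(u,Z_i)-f(x,Z_i)\big]\ \ge\ n\delta.$$

This proves (4). Markov's inequality now gives

$$\mathrm P(A_n(\varepsilon))\le\mathrm P\{d(\Gamma_n,\Gamma)\ge\delta\}+\frac1{(n\delta)^s}\sum_{j=1}^k\mathrm E\Big(\sum_{i=1}^nw_j(Z_i)\Big)_+^s.$$

The first term is $o(n^{-s+1})$ by (A 1.3). So is the second, by (3) and Lemma 1. ■

**Remarks:** 1. The proof needs (A 1.1) only in a neighbourhood of one optimal point, and the other moment conditions only at points of $\Gamma$. It does not use continuity of $\mathrm Ef(\cdot,Z)$.

2. Estimate (1), which was not used, also follows at once. Apply Lemma 1 to $W_i=\pm(V_i-\mathrm EV_1)-\eta/2$, and then Markov's inequality at the level $n\eta/2$.

## 3. Bounded Integrands

Inclusion (4) also gives the exponential counterpart [13, Theorem 2] of Theorem 1. Here, as in [13], we use HOEFFDING's inequality [5, Theorem 2]: if $V_1,\dots,V_n$ are independent and each lies almost surely in a fixed interval of length $L>0$, then

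$$\mathrm P\Big\{\sum_{i=1}^n(V_i-\mathrm EV_i)\ge nt\Big\}\le e^{-2nt^2/L^2}\qquad(t>0).\tag{5}$$

**Theorem 2** (VOGEL [13]): *In the setting of the introduction, suppose the following.*

(A 2.1) *For some real $a<b$ and each $x\in\Gamma+\kappa B$, one has $a\le f(x,Z)\le b$ almost surely.*

(A 2.2) *For some $C>0$ and each $\delta>0$, one has $\mathrm P\{d(\Gamma_n,\Gamma)\ge\delta\}=O(e^{-C\delta^2n})$.*

*Then for each $\varepsilon>0$ one has $\mathrm P(A_n(\varepsilon))=O(e^{-n\lambda(\varepsilon)})$ with some $\lambda(\varepsilon)>0$.*

**Proof.** Apply (A 2.1) on a countable dense subset of $\Gamma+\kappa B$. By continuity, almost surely the bounds hold for all $x\in\Gamma+\kappa B$ simultaneously. The derivation of (3) and (4) therefore applies with $U(y)=B(y,\kappa)$ for $y\in\Gamma$ and $U(X_0)=X_0+\kappa B$.

Each $w_j(Z)$ has negative mean and satisfies $|w_j(Z)-r_j|\le b-a$ almost surely. From (4) and (5),

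$$\mathrm P(A_n(\varepsilon))\le O(e^{-C\delta^2n})+k\exp\Big(-\frac{n\delta^2}{2(b-a)^2}\Big).$$

We may thus take $\lambda(\varepsilon)=\delta^2\min\{C,\ \tfrac12(b-a)^{-2}\}$. ■
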